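# Primal versus Dual Partitions in Two-Stage Adaptive Linear Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Affine decision rules give the same bound for a two-stage adaptive linear problem as for its dual formulation. Bertsimas and Shtern (2018) improve this bound by partitioning the dual uncertainty set. We ask what such a partition is worth in the primal problem. We show that a dual partition tree with $K$ cells (a) yields an explicit rational primal policy of degree at most $K$, and (b) can solve, already for $K=2$, problems on which exponentially many primal affine pieces do no better than one. For problems with nonnegative demand and a conic first stage, we show that (c) the worst-case number of primal cells needed to match the tree within a factor $1+\epsilon$ is $(\Theta(1)/\epsilon)^{K-1}$. The same rate holds with the primal and the dual exchanged.

## 1. Introduction

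In adaptive optimization, some decisions are postponed until the uncertain parameters have been observed. We consider the two-stage linear problem

$$
\min_{x\in X}\ \max_{u\in U}\ \min_{y\ge 0}\ \{a^Tx+b^Ty:\ Ax+By+Cu\ge c\},\tag{1}
$$

where $B\in\mathbb R^{r\times m}$ and $U=\{u\in\mathbb R^l: u\ge0,\ Du\le d\}$ is a nonempty polytope. We assume that the *dual set* $W=\{w\in\mathbb R^r: w\ge0,\ B^Tw\le b\}$ is nonempty. Bertsimas and de Ruiter (2016) rewrote Problem (1) as

$$
\min_{x\in X}\ \max_{w\in W}\ \min_{\lambda\ge0}\ \{a^Tx+(c-Ax)^Tw+d^T\lambda:\ C^Tw+D^T\lambda\ge0\}.\tag{2}
$$

They proved that affine rules $y(u)$ in (1) and affine rules $\lambda(w)$ in (2) give the same bound, and that an optimal primal rule can be read off from an optimal dual one.

Our results on relative error concern the following class of problems. The other results do not require it.

**Assumption A (Nonnegative demand).** The set $X$ is a cone, and $(c-Cu)^Tw\ge0$ for all $u\in U$ and $w\in W$.

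The inequality holds whenever the demand $c-Cu$ is nonnegative on $U$, as in the model of Bertsimas and Goyal (2012). A problem without a first stage has $X=\{0\}$.

Affine rules can be improved by partitioning the uncertainty set and using one rule on each cell. Postek and den Hertog (2016) split $U$ by hyperplanes, and Bertsimas and Dunning (2016) use nested Voronoi diagrams. The *Dual Basis Cuts* (DBC) method of Bertsimas and Shtern (2018) splits $W$ instead. In their experiments DBC generally reached high accuracy sooner than Voronoi partitioning of $U$, which in turn did better than Voronoi partitioning of $W$. DBC returns a first-stage decision and a bound, but no decision rule $y(u)$. This raises the question of this paper: *does the equivalence of (1) and (2) survive partitioning, and if not, what is a dual partition worth in the primal?*

To our knowledge, earlier comparisons of the two formulations concern a single cell. De Ruiter et al. (2023) recover primal affine rules in nonlinear problems. Leclère (2026) characterizes when one affine rule is exact for every right-hand side, by a condition that is symmetric in the two sets. Qi and Yang (2026) recover piecewise affine policies from dual information, using one piece for each generated extreme point of the dual set. El Housni and Goyal (2018) prove exponential lower bounds on the number of pieces of piecewise *static* policies. None of these works compares primal partitions with dual ones.

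To illustrate how different the two can be, let $U=[0,1]^{q+1}$ and consider the feasibility problem given by the inequalities of McCormick (1976),

$$
0\le y_i\le u_0,\qquad u_0+u_i-1\le y_i\le u_i,\qquad i=1,\dots,q.\tag{3}
$$

We will see that one basis cut proves this problem feasible, while every feasible piecewise affine policy has at least $2^q$ pieces. In general, we show the following.

1. A dual partition with $K$ cells yields a primal *rational* rule of degree at most $K$ that attains the same bound. For the partition by all optimal bases, this rule is Wachspress interpolation.
2. On every polytope $U$ with $V$ vertices there is a problem that one dual cut solves exactly, while fewer than $V/(l+1)$ affine pieces give no improvement over one.
3. Under Assumption A, the worst-case number $N(K,\epsilon)$ of primal cells needed to match a dual tree with $K$ cells within a factor $1+\epsilon$ satisfies
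$$
\left(\frac1{71\epsilon}\right)^{K-1}\le N(K,\epsilon)\le\left(\frac4\epsilon+6\right)^{K-1}.
$$
The upper bound is independent of the dimension and the data. The lower bound holds on boxes, for problems of size polynomial in $K$ and $\log(1/\epsilon)$. Both inequalities also hold for the number of dual cells needed to match a primal tree.

**Paper structure:** In Section 2, we describe both kinds of partitions by one type of certificate. In Section 3, we construct the rational rule. In Section 4, we study a single cut. In Section 5, we prove the bounds on $N(K,\epsilon)$.

**Notations:** We write $\mathbf 1$ for the vector of all ones and $\hat u=(1,u)$. For an affine function $g(w)$, we denote by $[g]\in\mathbb R^{1+r}$ its coefficient vector, so that $g(w)=[g]^T(1,w)$. A second-stage equation stands for two opposite inequalities.

## 2. Partition Trees and Certificates

In this section, we fix $x$ and a level $\tau$, and define

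$$
\begin{aligned}
\phi(u,w)&=\tau-a^Tx-(c-Ax-Cu)^Tw,\\
\rho(u,y)&=(\tau-a^Tx-b^Ty,\ \ Ax+By+Cu-c)\in\mathbb R^{1+r}.
\end{aligned}
$$

By linear duality, the worst-case cost of $x$ is at most $\tau$ if and only if $\phi\ge0$ on $U\times W$. An affine rule $y(\cdot)$ *serves* the scenario $u$ at level $\tau$ if $y(u)\ge0$ and $\rho(u,y(u))\ge0$. Our lower bounds count the affine rules needed to serve $U$. They therefore apply to pieces of any shape, including the $K$-adaptable affine rules of Subramanyam et al. (2020).

Let $P\subseteq U$ and $Q\subseteq W$ be nonempty polyhedra. We write $\chi\succeq0$ on $P\times Q$ if $\chi$ is identically equal to a finite sum $\sum_i\alpha_i(u)\beta_i(w)$, where the $\alpha_i$ and $\beta_i$ are affine and nonnegative on $P$ and $Q$, respectively. This is the first-level certificate of the reformulation-linearization technique. Its equivalence with affine rules is known (Ardestani-Jaafari and Delage 2021, Zhen et al. 2022), and we prove the version that we need.

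**Lemma 1.** *Let $g_i(w)$ be finitely many affine functions.*

*(i) Suppose that $Q'=\{w\in Q: g_i(w)\ge0\ \forall i\}$ is nonempty. Then $\chi\succeq0$ on $P\times Q'$ if and only if $\chi-\sum_is_i(u)g_i(w)\succeq0$ on $P\times Q$ for some affine functions $s_i$ that are nonnegative on $P$.*

*(ii) For affine functions $s_i$, we have $\phi-\sum_is_i(u)g_i(w)\succeq0$ on $P\times W$ if and only if some affine rule satisfies*

$$
y(u)\ge0,\qquad \rho(u,y(u))\ge\sum_is_i(u)[g_i]\qquad\forall u\in P.
$$

*(iii) We have $\phi\succeq0$ on $U\times Q$ if and only if some affine rule $\lambda(w)$ is feasible for (2), with cost at most $\tau$, for all $w\in Q$.*

*Proof.* By Farkas' lemma, an affine function that is nonnegative on a nonempty polyhedron is a nonnegative combination of the constant $1$ and the slacks of the defining inequalities. Expanding each $\beta_i$ in this way and collecting the terms in the $g_i$ proves necessity in (i). Sufficiency is immediate.

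For all $y$ and $\lambda$ we have the identities

$$
\begin{aligned}
\phi&=\rho(u,y)^T(1,w)+y^T(b-B^Tw),\\
\phi&=\big(\tau-a^Tx-(c-Ax)^Tw-d^T\lambda\big)+u^T(C^Tw+D^T\lambda)+\lambda^T(d-Du).
\end{aligned}
$$

They prove sufficiency in (ii) and (iii). For necessity in (ii), expand each $\beta_i$ over $W$. This gives

$$\phi-\sum_i s_ig_i=z(u)^T(1,w)+y(u)^T(b-B^Tw),$$

with $z$ and $y$ affine and nonnegative on $P$. By the first identity, $z(u)=\rho(u,y(u))-\sum_is_i(u)[g_i]$. Necessity in (iii) follows in the same way, by expanding each $\alpha_i$ over $U$ and using the second identity. ∎

A *partition tree* is a binary tree with root $U\times W$, in which each internal node $P\times Q$ is split into two nonempty parts $\{g\ge0\}$ and $\{g\le0\}$. The affine function $g$ depends either on $u$ alone (a *primal cut*) or on $w$ alone (a *dual cut*). The leaves are called *cells*. A tree is *primal* or *dual* if all its cuts are of that kind.

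A tree *certifies* $\chi$ if $\chi\succeq0$ on every cell, and it certifies $(x,\tau)$ if it certifies $\phi$. By Lemma 1, a primal or dual tree certifies $(x,\tau)$ exactly when affine rules on its cells give the bound $\tau$ in (1) or (2), respectively.

A basis cut of DBC starts from the inequalities $g_1,\dots,g_k\ge0$ under which a basis is optimal for the inner problem of (2). It produces the elements

$$
\{g_1,\dots,g_k\ge0\}\qquad\text{and}\qquad\{g_1,\dots,g_{j-1}\ge0,\ g_j\le0\},\quad j=1,\dots,k.\tag{4}
$$

DBC thus builds a dual tree, once each element is intersected with its parent. This intersection can only improve the bound.

## 3. The Primal Policy of a Dual Partition

In this section, we convert a dual partition into a primal rule without loss. We allow a wider class of partitions. A *nested partition* of $W$ is a rooted tree in which every internal node has at least two children and every node $j$ other than the root carries an affine function $p_j(w)$. The set of the root is $W$. The set of $j$, assumed nonempty, consists of the points of its parent's set at which $p_j\ge p_i$ for all siblings $i$. This includes dual trees and nested Voronoi diagrams.

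### 3.1 A Rational Decision Rule

Let $\mathcal L(j)$ be the set of leaves in the subtree of $j$. For a leaf $k$, let $\Pi(k)$ be the set of ordered pairs $(j,i)$ of distinct siblings with $k\in\mathcal L(j)$. Suppose that $\phi\succeq0$ on $U\times Q$ for the set $Q$ of each leaf. Lemma 1 then gives affine $y^k$ and $s_{ki}$, nonnegative on $U$, such that

$$
\rho(u,y^k(u))\ \ge\sum_{(j,i)\in\Pi(k)}s_{ki}(u)\,[p_j-p_i]\qquad\forall u\in U.\tag{5}
$$

Each rule $y^k$ may be infeasible, but only in the directions of the cuts. We average the rules so that these violations cancel. The use of a stationary distribution to cancel pairwise terms is borrowed from swap-regret minimization (Blum and Mansour 2007).

**Theorem 1.** *Suppose that (5) holds for a nested partition with $K$ leaves. There are explicit polynomials $\omega_k(u)$ of degree at most $K-1$, nonnegative on $U$ and with positive sum on the relative interior of $U$, such that*

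$$
y(u)=\frac{\sum_k\omega_k(u)\,y^k(u)}{\sum_k\omega_k(u)}\tag{6}
$$

*is feasible and has total cost at most $\tau$ for all $u\in U$. On the relative boundary, (6) is understood as the limit along the segment from a fixed relative interior point.*

*Proof.* We use the Markov chain tree theorem (Anantharam and Tsoucas 1989). Given rates $R_{ji}$ on the ordered pairs of a finite set, let $\mu_j$ be the sum, over all spanning trees directed toward $j$, of the product of the rates on the arcs. The theorem states that

$$
\mu_j\sum_{i\ne j}R_{ji}=\sum_{i\ne j}\mu_iR_{ij}\qquad\forall j.\tag{7}
$$

Regard the $s_{ki}$ as indeterminates. We define polynomials $\omega^\nu_k$ for all nodes $\nu$ and all $k\in\mathcal L(\nu)$, starting from $\omega^k_k=1$. For distinct children $j,i$ of $\nu$, let

$$
R_{ji}=\sum_{k\in\mathcal L(j)}\omega^j_ks_{ki},\qquad \omega^\nu_k=\mu_j\,\omega^j_k\quad(k\in\mathcal L(j)),
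$$

where $\mu$ is formed from these rates. By induction, $\omega_k^\nu$ is a nonzero homogeneous polynomial with nonnegative coefficients and degree $|\mathcal L(\nu)|-1$. Indeed, $R_{ji}$ has degree $|\mathcal L(j)|$, so $\mu_j$ has degree $|\mathcal L(\nu)|-|\mathcal L(j)|$.

Let $\omega_k$ be the polynomials at the root. For each $\nu$ there is a common factor $\kappa_\nu$ such that $\omega_k=\kappa_\nu\omega^\nu_k$ for all $k\in\mathcal L(\nu)$. Hence, by (7),

$$
\sum_k\omega_k\sum_{(j,i)\in\Pi(k)}s_{ki}[p_j-p_i]=\sum_\nu\kappa_\nu\sum_{j\ne i}\mu_jR_{ji}[p_j-p_i]=0,\tag{8}
$$

where the last inner sum runs over the children of $\nu$.

Some functions $s_{ki}$ may vanish on all of $U$. Replace the corresponding indeterminates by a single indeterminate $\eta$. Divide all the $\omega_k$ by the largest power of $\eta$ that divides all of them, and then set $\eta=0$. Identity (8) is preserved, and the resulting polynomials have nonnegative coefficients and are not all zero.

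Now substitute the remaining functions $s_{ki}(u)$. They are positive on the relative interior of $U$, and therefore so is $\sum_k\omega_k(u)$. Since $\rho$ is affine in $y$, averaging (5) and using (8) gives $y(u)\ge0$ and $\rho(u,y(u))\ge0$ there. Along a segment to a boundary point, the normalized weights are bounded rational functions of one variable. They therefore converge, and both inequalities pass to the limit. ∎

For a single cut $g$, condition (5) reads $\rho(u,y^1(u))\ge s_1(u)[g]$ and $\rho(u,y^2(u))\ge-s_2(u)[g]$. Where $s_1+s_2>0$, the rule is $y=(s_2y^1+s_1y^2)/(s_1+s_2)$.

### 3.2 The Partition by Optimal Bases

Suppose that $U$ is full-dimensional and that exactly $l$ of its defining inequalities $h_i(u)\ge0$ are tight at each vertex $v$. Let $I(v)$ be their index set, and let $n_i$ be the gradient of $h_i$. The *Wachspress coordinates* of an interior point $u$ (see Warren et al. 2007) are obtained by normalizing

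$$
\bar\omega_v(u)=\frac{|\det(n_i)_{i\in I(v)}|}{\prod_{i\in I(v)}h_i(u)}.
$$

The optimal bases in (2) correspond to the vertices of $U$. Their regions form a partition of depth one with $p_v(w)=-(Cv)^Tw$. We keep all vertices, even those whose region misses $W$, since the proof of Theorem 1 uses only (5).

**Corollary 1.** *Let $x$ have worst-case cost $\tau<\infty$, and let $y^v$ be an optimal second-stage decision at each vertex $v$. For the partition by all optimal bases, the multipliers in (5) can be chosen so that (6) is the Wachspress interpolant of the $y^v$.*

*Proof.* If $v'$ is the neighbor of $v$ that leaves facet $i$, let $s_{vv'}(u)=h_i(u)/h_i(v')$. Let $s_{vv'}=0$ for non-neighbors. Then $u-v=\sum_{v'}s_{vv'}(u)(v'-v)$, as one sees by multiplying by $n_i^T$ for each $i\in I(v)$. Since $\rho(u,y^v)=\rho(v,y^v)+(0,C(u-v))$, condition (5) holds for the constant rules $y^v$.

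The edge graph of $U$ is connected. Thus, for interior $u$, the normalized weights in (6) are the unique stationary distribution for the rates $s_{vv'}(u)$.

Consider an edge $vv'$, with $J=I(v)\cap I(v')$ and $I(v)=J\cup\{i\}$. The vector $v'-v$ is orthogonal to all $n_j$ with $j\in J$. Hence there is a constant $\kappa$ with $|\det(n_J,n)|=\kappa|n^T(v'-v)|$ for all $n$. Since $h_i(v')=|n_i^T(v'-v)|$, we obtain

$$\bar\omega_v(u)\,s_{vv'}(u)=\frac{\kappa}{\prod_{j\in J}h_j(u)}.$$

This is symmetric in $v$ and $v'$, so $\bar\omega$ is stationary. ∎

**Remark 1.** Symmetric edge weights of this kind appear in the study of Wachspress coordinates (Winter 2024). Tawarmalani (2024) computes rational barycentric coordinates by the double description method and uses them to relax bilinear programs. Those coordinates are indexed by the vertices of a polytope. The weights in Theorem 1 are indexed by the cells of a partition, which can be exponentially fewer.

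## 4. The Value of a Single Cut

In this section, we show that the rational rule cannot be replaced by a few affine pieces, even for $K=2$. The problems below have no first stage and satisfy $b\ge0$. All their cuts pass through $0\in W$, so no cell is empty.

### 4.1 One Dual Cut

**Proposition 1.** *Problem (3), with $b=0$, is certified feasible by a dual tree with two cells. If DBC takes the row of $u_0$ first, then one basis cut suffices, whichever basis is used. In contrast, at least $2^q$ affine rules are needed to serve $U$.*

*Proof.* Let $\tau=0$ and $g(w)=(C^Tw)_0$. The rule $y^1=0$ is feasible when $u_0=0$, and the rule $y^2=(u_1,\dots,u_q)$ is feasible when $u_0=1$. Therefore $\rho(u,y^1)\ge u_0[g]$ and $\rho(u,y^2)\ge-(1-u_0)[g]$ on $U$. By Lemma 1, the cut $g$ certifies the level $0$. For a box, the inequalities of any basis are $\pm(C^Tw)_i\ge0$. If $i=0$ comes first, every element in (4) lies on one side of $g=0$.

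For $v\in\{0,1\}^q$, the only feasible decision on the edge $[0,1]\times\{v\}$ is $y=u_0v$. If finitely many rules serve this edge, one of them serves two of its points, and its coefficient of $u_0$ is then $v$. Different vectors $v$ thus require different rules. ∎

The next theorem holds on every uncertainty set, and it excludes even partial progress.

**Theorem 2.** *Let $U$ be any polytope of the above form, with $V$ vertices. There is a problem on $U$ with $3(l+1)$ second-stage variables, and with a number of constraints linear in that of $U$, such that:*

*(i) one affine rule has cost $1$;*

*(ii) the optimal value is $0$, and a dual tree with two cells certifies it;*

*(iii) at least $V/(l+1)$ affine rules are needed to serve the vertices of $U$ at any level $\tau<1$.*

*Proof.* Let $\hat U=\{(t,z)\ge0: Dz\le td\}$. The extreme rays of this cone are spanned by the vectors $\hat v$, where $v$ is a vertex of $U$. Write $t(y)$ for the first coordinate of $y\in\hat U$. Choose a linear function $\theta$ that satisfies $0\le\theta(\hat u)\le1$ on $U$ and takes distinct values at the vertices. For a 0/1 polytope one can take $\theta(\hat u)=\sum_i2^{-i}u_i$. The second stage is

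$$
\min\ \big\{t(y^0):\ y^0,y^1,y^2\in\hat U,\quad y^0+y^1+y^2=\hat u,\quad t(y^1)-\theta(y^1+y^2)=0\big\}.
$$

The rule $(\hat u,0,0)$ proves (i).

Let $w^+$ and $w^-$ be the multipliers of the "$\ge$" and "$\le$" halves of the last equation, and let $g=w^+-w^-$. The rules $(0,\hat u,0)$ and $(0,0,\hat u)$ have cost $0$ and satisfy all the other constraints. At level $0$ they give $\rho\ge(1-\theta(\hat u))[g]$ and $\rho\ge-\theta(\hat u)[g]$, respectively. Costs are nonnegative, so Lemma 1 proves (ii).

Now let the affine rule $y^i=Y_i\hat u$ serve a vertex $v$ at a level $\tau<1$. Since $\hat v$ spans an extreme ray, we have $Y_i\hat v=\pi_i\hat v$ with $\pi_i\ge0$ and $\pi_0+\pi_1+\pi_2=1$. Here $\pi_0<1$, so the last equation gives

$$\frac{\pi_1}{\pi_1+\pi_2}=\theta(\hat v).$$

Different vertices served by this rule therefore have different pairs $(\pi_1,\pi_2)$. For a suitable scalar $\kappa$, their vectors $\hat v$ are eigenvectors of $Y_1+\kappa Y_2$ with distinct eigenvalues. They are linearly independent, so the rule serves at most $l+1$ vertices. ∎

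### 4.2 Exchanging the Two Formulations

The dual formulation is not always the better one, because separations of this kind can be reversed.

**Proposition 2.** *Consider a problem without a first stage and with $b\ge0$. Suppose that a dual tree with $K$ cells certifies the level $\tau_0$, and that no $N$ affine rules serve all vertices of $U$ at the level $\tau_1\ge0$. Then there is a problem of the form (1) in which a primal tree with at most $K$ cells certifies $\tau_0$, but no dual tree with at most $N$ cells certifies $\tau_1$. It satisfies Assumption A if the original problem does. For rational data and $\tau_1$, its encoding size is polynomial in theirs.*

The proof is deferred to Appendix A. The new problem has uncertainty set $\bar W=W\cap[0,M]^r$ for a large $M$. Its dual set is a copy of $U$, and its function $\phi$ is unchanged.

**Corollary 2.** *For every $l$ there is a problem of size polynomial in $l$ in which a partition tree with four cells certifies the optimal value $0$, while every primal tree and every dual tree that certifies the level $1/2$ has at least $2^l/(l+1)$ cells.*

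*Proof.* Take the problem of Theorem 2 on $[0,1]^l$ and its reversal with $\tau_0=0$ and $\tau_1=1/2$. Combine them with independent uncertainties and added costs. One dual cut certifies the first part and one primal cut certifies the second, and these certificates add up on the four resulting cells. Both parts have optimal value $0$.

Given a primal tree, fix the uncertainty of the second part at $0\in\bar W$ and its dual variable arbitrarily. The second part then contributes nothing to $\phi$, and Theorem 2(iii) bounds the number of cells. Given a dual tree, fix the dual variable of the first part at $0\in W$ and its uncertainty arbitrarily, and apply Proposition 2. ∎

## 5. Cut Elimination (CE)

By Theorem 2, no function of $K$ bounds the number of primal cells needed to match $K$ dual cells exactly. In this section, we show that such a bound exists once a small loss is allowed, and we determine its order.

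### 5.1 Upper Bound

**Theorem 3.** *Suppose that a partition tree with $K$ cells, with cuts of either kind, certifies $\phi$. Let $E(w)$ be an affine function with $E\ge\phi$ on $U\times W$, and let $\epsilon>0$. Then $\phi+\epsilon E$ is certified by a primal tree with at most $(4/\epsilon+6)^{K-1}$ cells, and also by a dual tree with at most that many cells.*

The proof needs two auxiliary lemmas. The first is a form of the fact that a nonnegative matrix of rank two has nonnegative rank two (Cohen and Rothblum 1993).

**Lemma 2.** *Let $\chi=\alpha_1(u)\beta_1(w)+\alpha_2(u)\beta_2(w)$ with affine factors. If $\chi\ge0$ on $P\times Q$, then $\chi\succeq0$ on $P\times Q$.*

*Proof.* Let $\mathcal C\subseteq\mathbb R^2$ be the closed convex cone generated by $\alpha(P)$, so that $\beta(Q)$ lies in its dual cone. After a linear change of $\alpha$ and the inverse transposed change of $\beta$, the cone $\mathcal C$ is a product of two sets, each equal to $\{0\}$, $\mathbb R_+$ or $\mathbb R$. In each product $\alpha_i\beta_i$, either both factors are then nonnegative, or one of them vanishes on its polyhedron. In the latter case, write the other factor as a difference of two affine functions with nonnegative coefficients, and move the sign to the vanishing factor. This suffices because $P$ and $Q$ lie in nonnegative orthants. ∎

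Let $F=E-\phi\ge0$ and $\delta=\epsilon/(1+\epsilon)$, so that $\phi+\epsilon E=(1+\epsilon)\big(E-(1-\delta)F\big)$. We say that $S\times Q$ has *slack* $\sigma\in[0,1]$ if

$$E-(1-\delta+\delta\sigma)F\succeq0\quad\text{on }S\times Q.$$

The cells of the given tree have slack $1$, and we need cells with slack $0$. Since $E\ge\phi\ge0$ and $E$ depends on $w$ alone, we have $E\succeq0$. Taking convex combinations with $E$ shows that

$$
E-\gamma F\succeq0\ \text{ and }\ 0<\gamma'\le\gamma\quad\Longrightarrow\quad E-\gamma'F\succeq0.\tag{9}
$$

Suppose that a dual cut $g$ splits $Q$ into $Q_1=Q\cap\{g\ge0\}$ and $Q_2=Q\cap\{g\le0\}$, and that $S\times Q_i$ has slack $\sigma_i>0$. Let $\gamma_i=1-\delta+\delta\sigma_i$. By Lemma 1(i), there are affine functions $s_1,s_2$, nonnegative on $S$, such that

$$
H_1-\gamma_1F\succeq0,\quad H_2-\gamma_2F\succeq0\quad\text{on }S\times Q,\qquad\text{where } H_1=E-s_1g,\ \ H_2=E+s_2g.\tag{10}
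$$

Algorithm 1 replaces this cut by primal cuts along level sets of the weight $s_2/(s_1+s_2)$ from Section 3.

> **Algorithm 1: Cut Elimination (CE)**
>
> (1) **Input:** $S,s_1,s_2,\sigma_1,\sigma_2,\delta$.
>
> (2) **Initialize:** $j=0$, $t_0=0$. Define $\psi_t=ts_1-(1-t)s_2$ and $\sigma(t)=t\sigma_1+(1-t)\sigma_2$.
>
> (3) While $t_j<1$:
>
> - (a) Set $t_{j+1}=\min\{1,\ t_j+\delta\sigma(t_j)/2\}$.
> - (b) Set $S_j=\{u\in S:\ \psi_{t_j}(u)\le0\le\psi_{t_{j+1}}(u)\}$.
> - (c) Update $j\leftarrow j+1$.
>
> (4) Return the nonempty sets $S_j$.

**Lemma 3.** *The sets returned by Algorithm 1 are the cells of a primal tree on $S$. Each $S_j\times Q$ has slack $\sigma(t_j)/2$, and*

$$
\sum_j\frac{2}{\sigma(t_j)}\le\frac{\Gamma}{\sigma_1\sigma_2},\qquad\text{where }\Gamma=\frac4\delta+2=\frac4\epsilon+6.
$$

*Proof.* The algorithm stops because $\sigma(t)\ge\min\{\sigma_1,\sigma_2\}>0$. On $S$, the function $\psi_t$ is nondecreasing in $t$, and $\psi_0\le0\le\psi_1$. Hence the successive cuts $\psi_{t_1},\psi_{t_2},\dots$ produce the sets $S_j$. Cuts with an empty side are omitted.

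Write $t=t_j$ and $t'=t_{j+1}$, and define

$$
\chi=E-tH_1-(1-t')H_2=(t'-t)E+\big(ts_1-(1-t')s_2\big)g.
$$

For each $u\in S_j$ there is a $t^*\in[t,t']$ with $\psi_{t^*}(u)=0$. At this $u$ we have $E=t^*H_1+(1-t^*)H_2$, and thus

$$\chi=(t^*-t)H_1+(t'-t^*)H_2.$$

By (10), $H_i\ge\gamma_iF\ge0$ on $S\times Q$. Hence $\chi\ge0$ on $S_j\times Q$, and Lemma 2 gives $\chi\succeq0$ there. It follows that, on $S_j\times Q$,

$$
E-\big(t\gamma_1+(1-t')\gamma_2\big)F=\chi+t(H_1-\gamma_1F)+(1-t')(H_2-\gamma_2F)\succeq0 .
$$

Since $\gamma_2\le1$,

$$
t\gamma_1+(1-t')\gamma_2\ \ge\ 1-\delta+\delta\sigma(t)-(t'-t)\ \ge\ 1-\delta+\delta\sigma(t)/2,
$$

and (9) gives the stated slack.

The term $j=0$ of the sum is $2/\sigma_2\le2/(\sigma_1\sigma_2)$. For $j\ge1$ with $t_j<1$, we use that $\sigma$ is affine to obtain

$$
\int_{t_{j-1}}^{t_j}\frac{dt}{\sigma(t)^2}=\frac{t_j-t_{j-1}}{\sigma(t_{j-1})\sigma(t_j)}=\frac{\delta}{2\sigma(t_j)}.
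$$

The remaining terms therefore add up to at most $\frac4\delta\int_0^1\sigma(t)^{-2}dt=\frac4{\delta\sigma_1\sigma_2}$. ∎

*Proof of Theorem 3.* We prove the following claim by induction. For each node $P\times Q$ whose subtree has $K'$ leaves, there is a primal tree on $P$ whose cells $S$ are such that $S\times Q$ has a slack $\sigma_S\in(0,1]$, with

$$\sum_S\frac1{\sigma_S}\le\Gamma^{K'-1}.$$

At a leaf, take $S=P$ and $\sigma_S=1$. Now let the two children of the node have $K_1$ and $K_2$ leaves.

If the cut is primal, keep it and attach the two trees given by induction. The sum is at most $\Gamma^{K_1-1}+\Gamma^{K_2-1}\le\Gamma^{K_1+K_2-1}$.

If the cut is dual, both trees partition $P$. Attach a copy of the second to each leaf of the first, omitting cuts with an empty side. The cells are now the nonempty sets $S'\cap S''$, with slack $\sigma_{S'}$ over $Q_1$ and slack $\sigma_{S''}$ over $Q_2$. Apply Algorithm 1 to each of them. By Lemma 3, the new sum is at most

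$$
\Gamma\sum_{S'}\frac1{\sigma_{S'}}\sum_{S''}\frac1{\sigma_{S''}}\le\Gamma^{K_1+K_2-1}.
$$

This proves the claim. At the root, each term of the sum is at least $1$, so there are at most $\Gamma^{K-1}$ cells. By (9), they certify $\phi+\epsilon E$.

For the dual tree, exchange the roles of $u$ and $w$. Lemmas 1(i) and 2 are symmetric in the two variables. The function $\chi$ in Lemma 3 is still a sum of two products, namely a multiple of $E(w)$ and a product of $g(u)$ with an affine function of $w$. The same proof therefore applies. ∎

**Corollary 3.** *Suppose that a partition tree with $K$ cells certifies $(x,\tau)$. Each of the following is certified by a primal tree, and by a dual tree, with at most $(4/\epsilon+6)^{K-1}$ cells:*

*(i) the pair $\big((1+\epsilon)x,(1+\epsilon)\tau\big)$, if Assumption A holds;*

*(ii) the pair $(x,\ \tau+\epsilon\max_{U\times W}\phi)$, if $W$ is bounded;*

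*(iii) the pair $(x,\tau)$ for the uncertainty set $u^0+(U-u^0)/(1+2\epsilon)$, if $U$ is centrally symmetric about $u^0$.*

*Proof.* Apply Theorem 3. For (i), take $E=\tau-a^Tx+(Ax)^Tw$, so that $E-\phi=(c-Cu)^Tw\ge0$. For (ii), take the constant $E=\max_{U\times W}\phi$. For (iii), take $E=2\phi(u^0,w)$. Then $E-\phi=\phi(2u^0-u,w)\ge0$, and

$$\phi+\epsilon E=(1+2\epsilon)\,\phi\Big(u^0+\frac{u-u^0}{1+2\epsilon},\,w\Big).\qquad ∎$$

Parts (ii) and (iii) leave $x$ unchanged, so they also apply to integer first-stage decisions.

### 5.2 Lower Bound

We now show that every dual cut can cost a separate factor of order $1/\epsilon$. The tree has the shape (4) of a single basis cut.

**Theorem 4.** *Let $K\ge2$ and $0<\epsilon<1/71$. There is a problem satisfying Assumption A, with box uncertainty and size polynomial in $K$ and $\log(1/\epsilon)$, such that a dual tree with $K$ cells certifies the optimal value $1$, while at least $(71\epsilon)^{-(K-1)}$ affine rules are needed to serve the vertices of $U$ at level $1+\epsilon$.*

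*Proof.* Let $k=K-1$, $L=\lceil\log_2(1/\epsilon)\rceil$, $l=4kL$ and $U=[0,1]^l$. Write $u=(\xi,v)$, where $\xi$ has $kL$ coordinates $\xi_{ji}$ and $v$ has $3kL$ coordinates. Define the linear functions $\theta_j(u)=\sum_{i=1}^L2^{-i}\xi_{ji}$ for $j=1,\dots,k$. There is no first stage, and the second stage is

$$
\begin{aligned}
\min_{t_j\ge0,\ z^j\in\mathbb R^l_+}\quad&\sum_{j=0}^kt_j\\
\text{s.t.}\quad&z^j\le t_j\mathbf 1,&&j=0,\dots,k,\\
&\sum_{j=0}^kz^j\ge u,\qquad\sum_{j=0}^k(t_j\mathbf 1-z^j)\ge\mathbf 1-u,\\
&\theta_j(z^0)-kt_j=0,&&j=1,\dots,k.
\end{aligned}\tag{11}
$$

The demands are $0$, $u$ and $\mathbf 1-u$, so Assumption A holds. Adding the two covering constraints shows that the cost is at least $1$.

*The dual tree.* Let $g_j=w_j^+-w_j^-$ be the difference of the multipliers of the two halves of the $j$th equation. For $j=0,\dots,k$, let rule $j$ set $(t_j,z^j)=(1,u)$ and all other variables to zero. It has cost $1$ and violates only the equations. At level $1$, rule $0$ gives $\rho\ge\sum_j\theta_j(u)[g_j]$, and rule $j\ge1$ gives $\rho\ge-k[g_j]$. By Lemma 1, the $K$ cells in (4), which all contain $w=0$, certify the level $1$.

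*Decisions at a vertex.* Consider a feasible decision of cost at most $1+\epsilon$ at a vertex $u$. If $u_i=1$, the first covering constraint gives $\sum_j(t_j-z^j_i)\le\epsilon$. If $u_i=0$, the second gives $\sum_jz^j_i\le\epsilon$. Thus

$$
\sum_{j=0}^k|z^j_i-t_ju_i|\le\epsilon\qquad\forall i.\tag{12}
$$

The coefficients of $\theta_j$ are nonnegative and sum to less than $1$. The equations therefore give $|kt_j-t_0\theta_j(u)|=|\theta_j(z^0-t_0u)|\le\epsilon$ and $kt_j\le t_0$. The latter implies $1\le\sum_jt_j\le2t_0$. In summary,

$$
|kt_j-t_0\theta_j(u)|\le\epsilon\quad(j=1,\dots,k),\qquad t_0\ge\tfrac12.\tag{13}
$$

*Four vertices served by one rule.* Suppose that one affine rule serves the vertices $(\xi,v)$, $(\xi',v)$, $(\xi,v')$ and $(\xi',v')$, where $v\ne v'$. Without loss of generality, some coordinate $i$ of $u$ equals $1$ in $v$ and $0$ in $v'$. Let $t,\theta$ and $t',\theta'$ denote the values at $(\xi,v)$ and $(\xi',v)$, respectively. Since the rule is affine,

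$$
z_i^j(\xi,v)-z_i^j(\xi',v)=z_i^j(\xi,v')-z_i^j(\xi',v').
$$

Applying (12) at the four vertices gives $\sum_{j=0}^k|t_j-t_j'|\le4\epsilon$. By (13) and $\theta'_j\le1$,

$$
t_0|\theta_j-\theta_j'|\le2\epsilon+k|t_j-t_j'|+|t_0-t_0'|.
$$

Summing over $j=1,\dots,k$ gives $t_0\|\theta-\theta'\|_1\le6\epsilon k$, and hence

$$
\|\theta-\theta'\|_1\le12\epsilon k.\tag{14}
$$

*Counting.* Choose a maximal set $\Xi\subseteq\{0,1\}^{kL}$ whose vectors $\theta$ have pairwise $\ell_1$ distances greater than $12\epsilon k$. As $\xi$ ranges over $\{0,1\}^{kL}$, the vector $\theta$ ranges over the grid $\{0,2^{-L},\dots,1-2^{-L}\}^k$. Since $2^{-L}\le\epsilon$, the $\ell_1$ balls of radius $13\epsilon k$ around the chosen vectors cover $[0,1]^k$. Each ball has volume

$$\frac{(26\epsilon k)^k}{k!}\le(26e\epsilon)^k\le(71\epsilon)^k,$$

so $|\Xi|\ge(71\epsilon)^{-k}$.

Assume that fewer than $|\Xi|$ rules serve all vertices. For each of the $2^{3kL}$ binary vectors $v$, some rule then serves $(\xi,v)$ and $(\xi',v)$ for two distinct $\xi,\xi'\in\Xi$. There are fewer than $|\Xi|^3\le2^{3kL}$ triples (rule, $\xi$, $\xi'$), so two different vectors $v,v'$ share a triple. Then (14) contradicts the choice of $\Xi$. ∎

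Let $N(K,\epsilon)$ be the least integer with the following property. For every problem satisfying Assumption A, if a dual tree with at most $K$ cells certifies $(x,\tau)$ with $x\in X$, then a primal tree with at most $N(K,\epsilon)$ cells certifies $(x',(1+\epsilon)\tau)$ for some $x'\in X$. Define $N^*(K,\epsilon)$ by exchanging "primal" and "dual".

**Corollary 4.** *For $K\ge2$ and $\epsilon>0$, both $N(K,\epsilon)$ and $N^*(K,\epsilon)$ lie between $(71\epsilon)^{-(K-1)}$ and $(4/\epsilon+6)^{K-1}$.*

*Proof.* The upper bounds are Corollary 3(i). The lower bounds are trivial for $\epsilon\ge1/71$. Otherwise they follow from Theorem 4 and, for $N^*$, from Proposition 2. ∎

For example, at the tolerance $10^{-3}$ used by Bertsimas and Shtern (2018), $K$ cells in one formulation can be worth $14^{K-1}$ cells in the other.

## 6. Conclusions

The equivalence of primal and dual affine rules fails after a single cut. A dual partition corresponds to a rational primal rule, and replacing this rule by affine pieces costs, in the worst case, a factor of order $1/\epsilon$ for each cut. Neither formulation dominates the other, and a tree that cuts both sets can be exponentially smaller than any tree that cuts only one.

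These results concern the best trees. Apart from Proposition 1, they do not assert that a particular heuristic finds them. Theorem 3 is proved for hyperplane cuts, and we leave open whether the same rate holds for nested Voronoi partitions.

## Appendix A. Proof of Proposition 2

*Proof.* For a set $S$ of vertices of $U$, the requirement that one affine rule serve $S$ at level $\tau_1$ is a finite system of linear inequalities in the $m(l+1)$ coefficients of the rule. If this system is infeasible, then by Farkas' lemma it stays infeasible when all inequalities are relaxed by a small $\eta>0$. There are finitely many sets $S$, so one $\eta$ works for all of them. A basic Farkas certificate involves at most $m(l+1)+1$ inequalities, each of polynomial size when the data are rational. In that case $\eta$ can be chosen with polynomial encoding size.

Let $M=1+\tau_1/\eta$ and $\bar W=W\cap[0,M]^r$, which contains $0$. Consider the problem

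$$
\max_{w\in\bar W}\ \min_{\lambda,\zeta^+,\zeta^-\ge0}\ \{d^T\lambda+\zeta^+-\zeta^-:\ D^T\lambda+C^Tw\ge0,\ \ \zeta^+-\zeta^--c^Tw\ge0\}.
$$

It has the form (1), with uncertainty set $\bar W$. Its dual set is $U\times\{1\}$, which we identify with $U$. Its function $\phi$ is then $\tau-(c-Cu)^Tw$, as in the original problem, so Assumption A is preserved. The given dual tree, restricted to $\bar W$, is a primal tree for the new problem and certifies $\tau_0$.

Suppose that a dual tree for the new problem, with at most $N$ cells, certifies $\tau_1$. Then $U$ is covered by at most $N$ polyhedra $P$ with $\phi\succeq0$ on $P\times\bar W$ at level $\tau_1$. Apply Lemma 1 to the original problem with $g_i=M-w_i$. On each $P$ we obtain affine $y(u)\ge0$ and $s(u)\ge0$ with

$$
b^Ty(u)+M\,\mathbf 1^Ts(u)\le\tau_1,\qquad By(u)+Cu+s(u)\ge c.
$$

Since $b\ge0$, we have $s_i(u)\le\tau_1/M<\eta$. By the choice of $\eta$, some affine rule serves all vertices of $U$ that lie in $P$. At most $N$ rules thus serve all vertices at level $\tau_1$, which is a contradiction. ∎
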